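# On the Foster–Lyapunov Criterion and the Poincaré Inequality without Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghvaei and Mehta derived a Poincaré inequality for a reversible Markov chain from a Lyapunov function $V$ and a minorization condition. This paper replaces reversibility by a sector condition with any angle $\theta<\pi/2$, a condition that is necessary for the conclusion. The inequality holds, with an explicit constant, if the net rate at which $\log V$ falls by more than $M$ in one step is $o(M^{-2\theta/\pi})$. A reversible chain has $\theta=0$ and no net flow, so the earlier theorem is recovered with its constant. For every $\theta>0$ the threshold is exact. When the jumps are unrestricted, a weighted inequality is proved and the admissible weights are characterized.

## I. Introduction

This paper extends the Lyapunov criterion for the Poincaré inequality to discrete-time Markov chains that are not reversible. The starting point is the drift and minorization condition (v4) of [2, Ch. 15]. For reversible chains, Taghvaei and Mehta [1, Thm. 1] showed that (v4) gives a Poincaré inequality with constant $\lambda/(1+2b/\alpha)$. Here that theorem becomes the case $\theta=0$ of a result for all sector angles $\theta<\pi/2$.

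The criterion originates in continuous time [3], [4]. Andrieu, Lee, Power and Wang [5] replaced the minorization in [1] by a local Poincaré inequality, and Kim and Rao [6] recently applied this version to Metropolis–Hastings chains. Both versions assume reversibility. Explicit rates for reversible chains are also available from renewal arguments [7], [8].

Without reversibility, (v4) need not give an $L^2$ spectral gap. Kontoyiannis and Meyn [9] deduced this from an example of Häggström [10]; see also [11]. The non-reversible extension in [1, Prop. 2] requires the chain and its adjoint to share a Lyapunov function. The non-symmetric theory in [4] works with modified inequalities whose energy term involves the Lyapunov function.

The present paper keeps the ordinary Dirichlet form and assumes a drift condition for the forward chain only. The substitute for reversibility is the sector condition, which is classical in the theory of non-symmetric Dirichlet forms and central limit theorems [12], [13]. There are three contributions.

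1. The Poincaré inequality is proved under the sector condition and a tail condition on the net downward jumps of $\log V$ (Theorem 1). Under (v4) and a logarithmic moment bound, it is therefore *equivalent* to the sector condition (Corollary 1).
2. The tail threshold and the order of the resulting constant are shown to be optimal (Proposition 1).
3. With no tail condition, a weighted inequality is proved, and the condition on the weight is necessary and sufficient (Theorem 2).

To my knowledge these results are new. The gain over [1] lies in the class of chains covered: for a reversible chain the constant is unchanged.

Sec. II fixes notation and introduces the sector condition. Sec. III contains the main theorem, its proof and a counter-example. Weighted inequalities are treated in Sec. IV, examples in Sec. V, and Sec. VI concludes.

## II. Preliminaries

### A. Model and definitions

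Let $P$ be a Markov operator on a Polish space $\mathcal X$, with transition kernel $p$ and an invariant probability measure $\pi$. The *flow* of the chain is the measure
$$J(dx,dy)=\pi(dx)\,p(x,dy).$$
Both marginals of $J$ equal $\pi$. Let $J^\top$ be the image of $J$ under the exchange of $x$ and $y$. The *net flow* $J^+$ is the positive part of $J-J^\top$. Thus $J-J^+$ is a nonnegative symmetric measure, and the chain is reversible exactly when $J^+=0$.

On complex $L^2(\pi)$ write $\langle f,g\rangle_\pi=\int f\bar g\,d\pi$, with norm $\|\cdot\|$, and set $\mathcal E(f,g)=\langle f,(I-P)g\rangle_\pi$. This form is unchanged when a constant is added to either argument. For real $f$,
$$\mathcal E(f,f)=\tfrac12\int (f(x)-f(y))^2\,dJ .$$
The *Poincaré inequality* with constant $\beta_+>0$ is
$$\beta_+\|f-\pi(f)\|^2\le \mathcal E(f,f)\qquad\text{for all real } f\in L^2(\pi). \tag{1}$$

Let $L^2_0(\pi)$ be the subspace of centered functions. Two consequences of (1) need no reversibility.

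1. The operator $I-P$ is invertible on $L^2_0(\pi)$, and its inverse has norm at most $1/\beta_+$.
2. If $p(x,\{x\})\ge r>0$ for all $x$, then $\|P\|^2_{L^2_0(\pi)}\le 1-2r\beta_+$. To see this, write $P=rI+(1-r)Q$ and expand $\|Pf\|^2$.

### B. Sector condition and Poincaré inequality

**Assumption 1.** There is $\theta\in[0,\pi/2)$ such that
$$|\operatorname{Im}\mathcal E(h,h)|\le\tan\theta\,\operatorname{Re}\mathcal E(h,h)\qquad\text{for all complex } h\in L^2(\pi).$$

Throughout, $\gamma:=2\theta/\pi\in[0,1)$. The assumption will be used in the form
$$\operatorname{Im}\big(e^{i\theta}\mathcal E(h,h)\big)\ge0. \tag{2}$$
It is weaker than reversibility, and no criterion for (1) can avoid it.

**Lemma 1.**

(i) Assumption 1 holds with $\theta=0$ if and only if $P$ is reversible.

(ii) If (1) holds with $\beta_+\in(0,2]$, then Assumption 1 holds with $\cos^2\theta=\beta_+/2$.

*Proof.* A bounded operator is self-adjoint if and only if its quadratic form is real, which gives (i). For (ii), take $h$ centered. Since $P$ is a contraction, $\|(I-P)h\|^2\le2\operatorname{Re}\mathcal E(h,h)$. Applying (1) to the real and imaginary parts gives $\beta_+\|h\|^2\le\operatorname{Re}\mathcal E(h,h)$. By Cauchy–Schwarz, $|\mathcal E(h,h)|^2\le(2/\beta_+)(\operatorname{Re}\mathcal E(h,h))^2$. ∎

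## III. Main Result

Condition (v4) is taken in the same form as in [1].

**Assumption 2.** There are a measurable $V:\mathcal X\to[1,\infty)$, a measurable set $K$, a probability measure $\nu$ and positive numbers $\lambda,b,\alpha$ such that
$$PV\le(1-\lambda)V+b\mathbf 1_K,\qquad p(x,\cdot)\ge\alpha\,\nu(\cdot)\quad\text{for } x\in K .$$

For $M\ge0$, let $\tau(M)$ be the smallest nonnegative number such that
$$J^+\{(x,y):\,x\in A,\ V(y)<e^{-M}V(x)\}\le\tau(M)\,\pi(A)\qquad\text{for all measurable }A .$$
It vanishes for reversible chains. Since $J^+\le J$, it can be bounded without knowing $\pi$:
$$\tau(M)\le\sup_x\,p\big(x,\{V<e^{-M}V(x)\}\big). \tag{3}$$

**Theorem 1.** Let Assumptions 1–2 hold. For $M\ge0$ and $N\ge2$ put
$$\kappa=\frac{(M+N)^\gamma}{\cos^2\theta}\big(1+2\sin\theta+11e^{-N}\big),\qquad \varepsilon=\frac{(M+N)^\gamma}{\cos^2\theta}\,4e^N\tau(M).$$
If $\varepsilon<\lambda$, then (1) holds with
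$$\beta_+=\frac{\lambda-\varepsilon}{\kappa+2b/\alpha}.$$
In particular, a Poincaré inequality holds whenever $\liminf_{M\to\infty}M^\gamma\tau(M)=0$.

For a reversible chain, $\theta=0$ and $\tau\equiv0$. Letting $N\to\infty$ gives $\beta_+=\lambda/(1+2b/\alpha)$, which is [1, Thm. 1].

**Corollary 1.** Let Assumption 2 hold, with $\pi$ not a point mass.

(i) Suppose that
$$\sup_x\int\log^+\frac{V(x)}{V(y)}\,p(x,dy)<\infty. \tag{4}$$
Then $P$ satisfies a Poincaré inequality if and only if it satisfies Assumption 1.

(ii) Suppose that Assumption 1 holds, that $\theta$ is the smallest admissible angle, and that $\tau(M)=0$. Then the best constant in (1) satisfies
$$\frac{\lambda}{5(M+2)^\gamma/\cos^2\theta+2b/\alpha}\le\beta_+\le2\cos^2\theta .$$

*Proof.* By (3), (4) and Markov's inequality, $\tau(M)=O(1/M)$. Since $\gamma<1$, part (i) follows from Theorem 1 and Lemma 1. Part (ii) follows from the same results with $N=2$. ∎

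For fixed $\lambda,b,\alpha,M$, part (ii) determines the best constant of every such chain, up to a bounded factor, as $\cos^2\theta$.

### A. Proof of Theorem 1

**Remark 1.** The proof in [1] combines a local estimate on $K$ with the inequality $\mathcal E(g^2/V,V)\le\mathcal E(g,g)$. The local estimate is retained below. The second inequality is where reversibility enters. To replace it, the sector condition is tested on the functions $ge^{itU}$ and averaged over $t$, so that the oscillating factors add up to real exponentials. Conjugation by exponential weights is familiar from Davies' method [14].

The first lemma supplies the averaging measures.

**Lemma 2.** Let $0<\theta<\pi/2$. For $\delta>0$ define a finite measure on $(0,\infty)$ by
$$\sigma_\delta(dt)=\frac2\pi\,\frac{t^{1-\gamma}}{\delta^2+t^2}\,dt .$$
There is a function $\ell$, vanishing on $(-\infty,0]$, such that
$$\int\sin(ts+\theta)\,\sigma_\delta(dt)=\delta^{-\gamma}\big(e^{-\delta s}-\ell(-\delta s)\big),\qquad s\in\mathbb R,\ \delta>0. \tag{5}$$
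On $(0,\infty)$ the ratio $\ell(r)/r^\gamma$ is nondecreasing and at least $2$. Moreover, $\ell(1)\le2\cosh1+2$.

*Proof.* By scaling it suffices to treat $\delta=1$. For $s\ge0$ consider
$$z\mapsto\frac{(-iz)^{1-\gamma}e^{isz}}{1+z^2}$$
in the upper half-plane, with the principal branch. This function is $O(|z|^{-1-\gamma})$ at infinity, and its only pole is $z=i$. Its integral over $\mathbb R$ is therefore $\pi e^{-s}$. For $t>0$, its values at $t$ and $-t$ add up to $2t^{1-\gamma}\sin(ts+\theta)/(1+t^2)$. This proves (5) for $s\ge0$. Taking $s=0$ shows that $\sin\theta\cdot\sigma_1$ is a probability measure.

For $s=-r<0$, use $\sin(-tr+\theta)=2\sin\theta\cos(tr)-\sin(tr+\theta)$. Then (5) holds with
$$\ell(r)=2\cosh r-2\sin\theta\int\cos(tr)\,\sigma_1(dt),$$
and the bound on $\ell(1)$ follows. Add and subtract $2+r^2$, and replace $t$ by $t/r$, to obtain
$$\frac{\ell(r)}{r^\gamma}=\frac{2\cosh r-2-r^2}{r^\gamma}+\frac{2\sin\theta}{\pi}\int_0^\infty\frac{r^2+2-2\cos t}{r^2+t^2}\,t^{1-\gamma}\,dt .$$
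The first term is nonnegative and increasing, by its power series. The integrand is nondecreasing in $r$ because $2-2\cos t\le t^2$. At $r=0$ the second term is the standard integral
$$\frac{4\sin\theta}{\pi}\int_0^\infty\frac{1-\cos t}{t^{1+\gamma}}\,dt=\frac{2}{\Gamma(1+\gamma)}\ge2 . \qquad ∎$$

Given a nonnegative $g\in L^2(\pi)$ and a real measurable $U$, write
$$s=U(x)-U(y),\qquad d\mu=g(x)g(y)\,dJ,\qquad d\mu^+=g(x)g(y)\,dJ^+,$$
$$\psi(z)=\|g\|^2-\int e^{-zs}\,d\mu .$$
The measure $\mu$ is finite, and $\psi(0)=\mathcal E(g,g)$.

**Lemma 3.** Let Assumption 1 hold with $\theta>0$, and suppose $\int e^{-s}d\mu<\infty$. Then, for $0<\delta\le1$,
$$\psi(1)\le\delta^{-\gamma}\psi(\delta), \tag{6}$$
$$\psi(\delta)\le\Big(1+\frac{3\sin\theta}{2\cos^2\theta}\Big)\mathcal E(g,g)+\frac{4}{\cos^2\theta}\,\mu^+\{\delta s>1\}. \tag{7}$$

*Proof.* For $h=ge^{itU}$ one has $\mathcal E(h,h)=\|g\|^2-\int e^{its}d\mu$. Hence (2) gives
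$$\int\sin(ts+\theta)\,d\mu\le\sin\theta\,\|g\|^2,\qquad t\in\mathbb R. \tag{8}$$

*Proof of (6).* Integrate (8) against the nonnegative finite measure $\sigma_\delta-\sigma_1$. By (5),
$$\int\Big[\delta^{-\gamma}e^{-\delta s}-e^{-s}+\ell(-s)-\delta^{-\gamma}\ell(-\delta s)\Big]d\mu\le(\delta^{-\gamma}-1)\|g\|^2 .$$
The monotonicity in Lemma 2 gives $\ell(-s)\ge\delta^{-\gamma}\ell(-\delta s)$. Dropping these two terms and rearranging yields (6).

*Proof of (7).* Let $\eta=\frac23\cos\theta$, and define
$$G(u)=\frac{\sin(\eta u+\theta)-\sin\theta}{\eta\cos\theta}=\frac{\sin\eta u}{\eta}-\tan\theta\,\frac{1-\cos\eta u}{\eta},\qquad D(u)=1-e^{-u}-G(u).$$
Note that $\tan\theta\,(1-\cos\eta u)/\eta\le\frac13u^2\sin\theta$. The function $D$ has four properties.

- For $u\le0$, one has $1-e^{-u}\le u-u^2/2$ and $\eta^{-1}\sin\eta u\ge u$. So $D(u)\le0$.
- For $0\le u\le1$, one has $1-e^{-u}\le u-u^2/3$ and $\eta^{-1}\sin\eta u\ge u-\eta^2u^2/6$. Since $\eta^2/6\le(1-\sin\theta)/3$, again $D(u)\le0$.
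- For all $u$, $D(u)\le1+2/(\eta\cos\theta)\le4/\cos^2\theta$.
- For all $u$, $D(u)+D(-u)\le2-2\cosh u+\frac23u^2\le0$.

The measure $\mu-\mu^+$ is nonnegative and symmetric, while $s$ is antisymmetric. The fourth property therefore gives $\int D(\delta s)\,d(\mu-\mu^+)\le0$. Applying the first three to $\mu^+$,
$$\int D(\delta s)\,d\mu\le\frac4{\cos^2\theta}\,\mu^+\{\delta s>1\}.$$
The total mass of $\mu$ is $\|g\|^2-\mathcal E(g,g)$, so (8) with $t=\eta\delta$ gives
$$\int G(\delta s)\,d\mu\le\frac{3\sin\theta}{2\cos^2\theta}\,\mathcal E(g,g).$$
Since $\psi(\delta)=\mathcal E(g,g)+\int(G+D)(\delta s)\,d\mu$, inequality (7) follows. ∎

*Proof of Theorem 1.* Assumption 1 persists when $\theta$ is increased, and $\kappa,\varepsilon$ are continuous in $\theta$. It therefore suffices to treat $\theta>0$.

Fix a real $f\in L^2(\pi)$. Let $m$ minimize $\int_K(f-m)^2d\pi$, and put $g=|f-m|$. As in [1], the minorization gives
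$$\mathcal E(f,f)\ge\frac\alpha2\int\!\!\int_K(f(x)-f(y))^2\,\pi(dx)\,\nu(dy)\ge\frac\alpha2\int_K(f-m)^2d\pi .$$
Also $|g(x)-g(y)|\le|f(x)-f(y)|$. Thus
$$\|g\mathbf 1_K\|^2\le\frac2\alpha\,\mathcal E(f,f),\qquad\mathcal E(g,g)\le\mathcal E(f,f). \tag{9}$$

Take $U=\log(V/g)$ on $\{g>0\}$ and $U=0$ elsewhere. Then, $\mu$-almost everywhere,
$$s=\log\frac{V(x)}{V(y)}+\log\frac{g(y)}{g(x)} .$$
The drift condition and $V\ge1$ give
$$\int e^{-s}d\mu\le\int g^2\,\frac{PV}{V}\,d\pi\le(1-\lambda)\|g\|^2+b\|g\mathbf 1_K\|^2 .$$
So Lemma 3 applies, and
$$\lambda\|g\|^2\le\psi(1)+b\|g\mathbf 1_K\|^2. \tag{10}$$

Choose $\delta=1/(M+N)$. If $g(x)g(y)>0$ and $\delta s>1$, there are two cases.

- If $g(y)>e^Ng(x)$, then $g(x)g(y)\le(g(x)-g(y))^2/(2\cosh N-2)$.
- Otherwise $V(y)<e^{-M}V(x)$ and $g(x)g(y)\le e^Ng(x)^2$.

Use $J^+\le J$ in the first case and the definition of $\tau$ in the second. This gives
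$$\mu^+\{\delta s>1\}\le\frac{\mathcal E(g,g)}{\cosh N-1}+e^N\tau(M)\|g\|^2 .$$
For $N\ge2$ one has $4/(\cosh N-1)=8e^{-N}/(1-e^{-N})^2\le11e^{-N}$. Hence (6) and (7) yield
$$\psi(1)\le\kappa\,\mathcal E(g,g)+\varepsilon\|g\|^2 .$$
Combining this with (9) and (10),
$$(\lambda-\varepsilon)\|f-m\|^2\le\Big(\kappa+\frac{2b}\alpha\Big)\mathcal E(f,f). \tag{11}$$
Finally, $\|f-\pi(f)\|\le\|f-m\|$. ∎

**Remark 2.** The minorization is used only through (9). As in [5], it can be replaced by any local Poincaré inequality on $K$, whose constant then takes the place of $2/\alpha$.

### B. A counter-example

The condition on $\tau$ cannot be omitted, however small the positive angle $\theta$ is.

**Proposition 1.** Let $0<\theta<\pi/2$. There are irreducible aperiodic chains on countable spaces that satisfy Assumption 1 with angle $\theta$, and Assumption 2 with $\lambda=\frac12$, $b=2$, $\alpha=1$, and that have the following properties.

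(i) One such chain has $\tau(M)=O(M^{-\gamma})$ and satisfies no Poincaré inequality.

(ii) For every integer $M\ge1$, one such chain has $\tau(M)=0$ and best constant $\beta_+\le C_\theta M^{-\gamma}$, where $C_\theta$ depends only on $\theta$.

Thus $o(M^{-\gamma})$ in Theorem 1 cannot be relaxed to $O(M^{-\gamma})$, and the power $M^\gamma$ in $\kappa$ cannot be lowered. The construction attaches longer and longer excursions to one state, in the spirit of [10]. The angle is controlled by a fractional power of the shift, a device known from the subordination of discrete semigroups [15].

*Proof.* **Step 1: a walk on $\mathbb Z$.** Define probabilities $q_k$, $k\ge1$, by $\sum_kq_kz^k=1-(1-z)^\gamma$, and put $q_k=0$ for $k\le0$. The tails $\sum_{k>n}q_k$ have generating function $(1-z)^{\gamma-1}$, so they are $O(n^{-\gamma})$. The number
$$F(L):=\sum_kq_k\min(k,L)$$
is the coefficient of $z^{L-1}$ in $(1-z)^{\gamma-2}$. Hence there are $c_1,c_2>0$, depending only on $\gamma$, such that
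$$c_1L^{1-\gamma}\le F(L)\le c_2L^{1-\gamma},\qquad L\ge1. \tag{12}$$
Also $F(1)=1$, and $F$ is subadditive.

For finitely supported $h:\mathbb Z\to\mathbb C$, put $\hat h(t)=\sum_xh(x)e^{-ixt}$. Parseval's identity gives
$$B(h):=\sum_{x,k}q_k\,h(x)\,\overline{\big(h(x)-h(x-k)\big)}=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{it})^\gamma\,|\hat h(t)|^2dt .$$
Since $\operatorname{Re}(1-e^{it})\ge0$, the number $B(h)$ lies in the closed sector $|\arg z|\le\theta$.

**Step 2: petals.** Take adjacent intervals $I_1<\dots<I_n$ of $\mathbb Z$ with lengths $L_1,\dots,L_n$, and let $I_0$ be the complement of their union. A *petal* is the network on $\{0,\dots,n\}$ in which the flow from $j$ to $j'\ne j$ is
$$\sum_{x\in I_j,\ y\in I_{j'}}q_{x-y}.$$
At a vertex $j\ge1$, inflow and outflow both equal $F(L_j)$, and all outflow goes to smaller vertices. At the vertex $0$, both equal $F(L_1+\dots+L_n)$.

**Step 3: the chain.** For each $n\ge1$ take a petal with $n$ nonzero vertices, whose lengths may depend on $n$. Multiply its flows by $\epsilon_n>0$, where
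$$\sum_n\epsilon_ne^n\sum_{j\le n}F(L_j)\le1. \tag{13}$$
Identify all the vertices $0$ as one state $o$, and add a loop of weight $1$ at $o$. Divide by the total flow $Z$, which is finite by (13). The result is a probability measure $J$ with equal marginals $\pi$, and so it defines a chain. This chain is irreducible because $q_1>0$, and aperiodic because of the loop.

Put $V(o)=1$, and $V=e^j$ at vertex $j$ of each petal. Then $PV\le e^{-1}V$ away from $o$. By (13), $PV(o)\le2$ and $\pi(o)\ge\frac12$. So Assumption 2 holds with $K=\{o\}$, $\nu=p(o,\cdot)$ and the stated constants.

To check Assumption 1, subtract a constant from $h$ so that $h(o)=0$. Then $\mathcal E(h,h)=Z^{-1}\sum_n\epsilon_nB(h_n)$, where $h_n$ takes on $I_j$ the value of $h$ at vertex $j$ of petal $n$. By Step 1, this sum lies in the sector.

Let $f_n$ be the indicator of the nonzero vertices of petal $n$. Then
$$\mathcal E(f_n,f_n)=\frac{\epsilon_n}{Z}F(L_1+\dots+L_n),\qquad\pi(\text{vertex $j$ of petal $n$})=\frac{\epsilon_n}{Z}F(L_j). \tag{14}$$

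**Step 4: conclusion.** Take all $L_j=1$. From vertex $j\ge1$ the chain moves to $\max(j-k,0)$ with probability $q_k$. By (3), $\tau(M)\le\sum_{k>M}q_k=O(M^{-\gamma})$. Since $\pi(f_n)\le\frac12$, formulas (12) and (14) give
$$\frac{\mathcal E(f_n,f_n)}{\|f_n-\pi(f_n)\|^2}\le\frac{2F(n)}{n}\le2c_2n^{-\gamma}.$$
Letting $n\to\infty$ proves (i). For (ii), keep only the petal with $n=M$. ∎

## IV. Extensions

When hypotheses of Theorem 1 are dropped, (1) survives in a weighted form. In this section $f\in L^2(\pi)$ is real, and $m$ and $g=|f-m|$ are as in (9).

### A. Poincaré inequality without a condition on the jumps

For $n\ge0$ let $S_n=\{e^n\le V<e^{n+1}\}$. For a nonnegative sequence $w$ let $\|w\|_{1/\gamma}=\big(\sum_nw_n^{1/\gamma}\big)^\gamma$, read as $\sup_nw_n$ when $\gamma=0$.

**Theorem 2.**

(i) Under Assumptions 1–2, if $\|w\|_{1/\gamma}<\infty$, then
$$\sum_{n\ge0}w_n\int_{S_n}(f-m)^2d\pi\le\frac{16}{\lambda}\Big(\frac1{\cos^2\theta}+\frac{2b}\alpha\Big)\|w\|_{1/\gamma}\,\mathcal E(f,f). \tag{15}$$

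(ii) Let $0<\theta<\pi/2$, and let $w$ be a positive sequence with $\|w\|_{1/\gamma}=\infty$. Then there is a chain satisfying Assumptions 1–2 for which the left side of (15), even when minimized over $m$, is not bounded by any multiple of $\mathcal E(f,f)$.

For example, when $\theta>0$ the weight $(1+\log V)^{-r}$ is admissible for all such chains exactly when $r>2\theta/\pi$.

*Proof of (i).* For $\theta=0$ the claim follows from (11). Let $\theta>0$, and normalize $w$ so that $\sum_nw_n^{1/\gamma}=1$. For real $a,\xi$ define
$$\rho(a)=\sum_{n:\,n+\frac12<a}w_n^{1/\gamma},\qquad\varphi(\xi)=\frac1{2\pi\cosh(\xi/2)},\qquad\varphi_a(x)=\varphi(a-\log V(x)).$$
The function $\rho$ is nondecreasing with values in $[0,1]$, and $\varphi$ is a probability density. Put $z_\pm(x)=\int e^{\pm\rho(a)}\varphi_a(x)\,da$. By symmetrization,
$$z_+z_-=\iint\cosh\big(\rho(a)-\rho(a')\big)\,\varphi_a\varphi_{a'}\,da\,da'\in[1,\cosh1].$$
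Define
$$u=\frac{g}{\sqrt{z_+z_-}},\qquad T(a,a')=\mathcal E(u\varphi_a,u\varphi_{a'}),$$
$$\mathcal I=\iint_{a<a'}\ell\big(\rho(a')-\rho(a)\big)\,T(a,a')\,da\,da' .$$
The kernel $T$ is real and $\iint|T|\le2\|u\|^2$, which justifies the uses of Fubini's theorem below. The proof estimates $\mathcal I$ from both sides.

**Upper bound.** Apply (2) to $h=u\int e^{it\rho(a)}\varphi_a\,da$. This gives
$$\iint\sin\big(t(\rho(a)-\rho(a'))+\theta\big)\,T(a,a')\,da\,da'\ge0 .$$
Integrate against $\sigma_1$ and use (5). The $\ell$ term vanishes for $a\ge a'$, so
$$\mathcal I\le\iint e^{\rho(a')-\rho(a)}\,T(a,a')\,da\,da'=\mathcal E(uz_-,uz_+)=\mathcal E(ge^{-U},ge^{U}),$$
where $U=\frac12\log(z_+/z_-)$. The right side is $\psi(1)$ for this $U$. Since $0\le U\le1$, one has $s\le1$ everywhere. Therefore (7) with $\delta=1$ gives
$$\mathcal I\le\Big(1+\frac{3\sin\theta}{2\cos^2\theta}\Big)\mathcal E(g,g)\le\frac{25}{16\cos^2\theta}\,\mathcal E(g,g). \tag{16}$$

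**Lower bound.** Fix $a<a'$. The ratio
$$W=\frac{\varphi_{a'}}{\varphi_a}=e^{(a'-a)/2}\,\frac{V+e^a}{V+e^{a'}}$$
is a bounded, increasing, concave function of $V$. Write $W'$ for its derivative in $V$. Concavity and the drift condition give
$$W-PW\ge W'\,(V-PV)\ge VW'\,(\lambda-b\mathbf 1_K).$$
Let $v=u\varphi_a$. From $v(x)v(y)\le\frac12(v(x)^2+v(y)^2)$ and the invariance of $\pi$,
$$T(a,a')=\int v^2W\,d\pi-\int v(x)v(y)W(y)\,dJ\ge\frac12\int v^2(W-PW)\,d\pi .$$
Differentiating $W$ with respect to $\log V$ shows that
$$\varphi_a^2\,VW'=\Delta(a-\log V,\,a'-\log V),\qquad\Delta(\xi,\xi'):=\varphi'(\xi)\varphi(\xi')-\varphi(\xi)\varphi'(\xi').$$
Combining the last three displays and integrating over $a<a'$,
$$\mathcal I\ge\int u^2\,\omega\,(\lambda-b\mathbf 1_K)\,d\pi, \tag{17}$$
where
$$\omega=\frac12\iint_{a<a'}\ell\big(\rho(a')-\rho(a)\big)\,\Delta(a-\log V,\,a'-\log V)\,da\,da' .$$

It remains to bound $\omega$. Since $\varphi'/\varphi=-\frac12\tanh(\xi/2)$, one has $0\le\Delta(\xi,\xi')\le\varphi(\xi)\varphi(\xi')$ for $\xi<\xi'$. Hence $0\le\omega\le\ell(1)/4<1.3$.

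For $x\in S_n$ put $d=n+\frac12-\log V(x)$, so that $|d|\le\frac12$. When $a<n+\frac12<a'$, one has $\rho(a')-\rho(a)\ge w_n^{1/\gamma}$, and Lemma 2 gives $\ell(\rho(a')-\rho(a))\ge2w_n$. Therefore
$$\omega(x)\ge w_n\iint_{\xi<d<\xi'}\Delta(\xi,\xi')\,d\xi\,d\xi'=w_n\varphi(d)\ge w_n\varphi(\tfrac12).$$

Finally, $g^2/\cosh1\le u^2\le g^2$ and $\cosh(1)/\varphi(\frac12)<10.1$. So (16) and (17) give
$$\frac{\lambda}{10.1}\sum_nw_n\int_{S_n}g^2d\pi\le\frac{25}{16\cos^2\theta}\,\mathcal E(g,g)+1.3\,b\,\|g\mathbf 1_K\|^2 .$$
Together with (9), this proves (15).

*Proof of (ii).* Use Steps 1–3 of Proposition 1. In petal $n$ take $L_j=\lceil t_nw_j^{1/\gamma}\rceil$, with $t_n$ so large that $t_nw_j^{1/\gamma}\ge1$ for $1\le j\le n$. Put
$$\Sigma_n=\sum_{j=1}^nw_j^{1/\gamma},\qquad A_n=\sum_{j=1}^nw_jF(L_j).$$
By (12),
$$A_n\ge c_1t_n^{1-\gamma}\Sigma_n,\qquad F(L_1+\dots+L_n)\le2c_2(t_n\Sigma_n)^{1-\gamma}.$$
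Choose $\epsilon_n$ satisfying both (13) and $\epsilon_nA_n\le w_0$. Since $\pi(o)\ge1/Z$, for every $m$ the left side of (15) with $f=f_n$ is at least
$$\frac{w_0m^2+\epsilon_nA_n(1-m)^2}{Z}\ge\frac{\epsilon_nA_n}{2Z}.$$
By (14), its ratio to $\mathcal E(f_n,f_n)$ is at least $c_1\Sigma_n^\gamma/(4c_2)$, which tends to infinity. ∎

### B. Poincaré inequality without the sector condition

With (v4) alone, an analogue of Hardy's inequality remains.

**Proposition 2.** Under Assumption 2,
$$\int\frac{(f-m)^2}{(1+\lambda^{-1}\log V)^2}\,d\pi\le\Big(8+\frac6\alpha\Big)\mathcal E(f,f).$$
The exponent $2$ in the denominator cannot be lowered.

*Proof.* Let $H=1+\lambda^{-1}\log V$. Since $P\log V-\log V\le PV/V-1$, one has $PH\le H-1$ outside $K$. For every $c>0$,
$$(g(x)-g(y))^2\ge\frac{g(x)^2}{1+c}-\frac{g(y)^2}{c}.$$
Take $c=2H(y)$ and integrate against $J$:
$$2\mathcal E(g,g)\ge\int g^2\Big[P\Big(\frac1{1+2H}\Big)-\frac1{2H}\Big]d\pi .$$
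Outside $K$, Jensen's inequality bounds the bracket below by $\frac1{2H-1}-\frac1{2H}\ge\frac1{4H^2}$. On $K$ the bracket is at least $-\frac12\ge\frac1{4H^2}-\frac34$. Hence $\int g^2H^{-2}d\pi\le8\mathcal E(g,g)+3\|g\mathbf 1_K\|^2$, and (9) gives the inequality.

For the last claim, build the chain of Proposition 1 with $q_1=1$ and all $L_j=1$. Its petals are directed cycles, and Assumption 2 holds as before. Let $f=\min(j,n+1-j)$ at vertex $j$ of petal $n$, and $f=0$ elsewhere. Then $\mathcal E(f,f)\le n\epsilon_n/Z$. With an exponent $r\in[0,2)$ in place of $2$, the left side is, for large $n$ and every $m$, at least a constant times $n^{3-r}\epsilon_n/Z$. The ratio is unbounded. ∎

## V. Examples

### A. Chains built from cycles

Suppose that $\mathcal X$ is countable and that $J$ is a positive combination of unit flows around directed cycles of length at most $r$, where $r\ge2$. These are the centered chains of [16], and they are known to satisfy a sector condition [13], [16].

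The angle can be computed directly. The form of a cycle of length $n$ is diagonalized by the discrete Fourier transform, with eigenvalues $1-e^{2\pi ik/n}$. So Assumption 1 holds with $\theta=\pi/2-\pi/r$, and $\cos\theta\ge2/r$. If (v4) holds and $\tau(M)=0$, Theorem 1 with $N=2$ gives
$$\beta_+\ge\frac{\lambda}{\frac54r^2(M+2)^{1-2/r}+2b/\alpha}. \tag{18}$$

To test this bound, take $\mathcal X=\{0,\dots,r-1\}$ with $r\ge4$. Each $j\ge1$ moves to $j-1$. The state $0$ moves to $r-1$ with probability $e^{-r}$ and otherwise stays. The hypotheses hold with $V(j)=e^j$, $K=\{0\}$, $\lambda=\frac12$ and $b=\alpha=M=1$. Inequality (18) and the test function $\sin(2\pi j/r)$ give
$$\frac1{8r^2}\le\beta_+\le\frac{2\pi^2}{r^2},$$
so the bound has the correct order.

For this chain $P(\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}})=\mathbf 1_{\{2\}}-\mathbf 1_{\{3\}}$, and hence $\|P\|_{L^2_0(\pi)}=1$. Arguments that pass through $P^\dagger P$, where $P^\dagger$ is the adjoint, therefore give no bound. This includes [1, Prop. 2].

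### B. Autoregressive models

Condition (4) allows unbounded noise. Let $X_{n+1}=\Phi(X_n)+\xi_n$ on $\mathbb R^d$, where the $\xi_n$ are i.i.d. with $\mathsf E\log(1+|\xi_0|)<\infty$. Assume $|x|\le c(1+|\Phi(x)|)$ for some $c$. This holds, for instance, for an Euler scheme with Lipschitz drift and a small step.

Suppose that (v4) holds with $V=(1+|x|)^k$ for some $k>0$. Starting from $X_0=x$,
$$1+|x|\le(1+c)(1+|X_1|)(1+|\xi_0|),$$
which implies (4). By Corollary 1, such a model satisfies a Poincaré inequality exactly when it satisfies the sector condition. The latter must still be checked for the model at hand. Proposition 2 applies in either case.

## VI. Conclusion

Reversibility in the Lyapunov criterion of [1] can be replaced by the sector condition, which the Poincaré inequality itself forces. The price is governed by the exponent $2\theta/\pi$. The unweighted inequality holds when the net downward jumps of $\log V$ have tails $o(M^{-2\theta/\pi})$ (Theorem 1), and it can fail at $O(M^{-2\theta/\pi})$ (Proposition 1). For unrestricted jumps and $\theta>0$, a positive weight on the level sets $S_n$ is admissible exactly when $\sum_nw_n^{\pi/(2\theta)}<\infty$ (Theorem 2). The numerical prefactors have not been optimized.
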